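\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sH}{\mathsf H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\KL}{\mathrm{KL}}

\title{Bootstrapping Every Gaussian Bandit Policy\\ at the Optimal Second-order Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiplier bootstrap with a second-order correction yields a valid upper confidence bound for non-Gaussian rewards. We show that a correction of the same form makes every Gaussian bandit method valid, and we determine its optimal order. Our algorithm reads samples from an unknown law on $[0,1]$ with unknown variance $\sigma^2$. It emits, online, a stream within total variation $\delta$ of i.i.d.\ unit-variance Gaussians with the same mean. For polynomially small $\delta$, producing $t$ outputs takes $\sigma^2t+O(\sqrt{t\log(1/\delta)})$ samples in expectation. Both terms are optimal, and any method with a fixed sample budget has a second term of order at least $t^{2/3}$. Consequently, every Gaussian policy with the usual logarithmic guarantee can be run on $K$ bounded arms of no larger variance with additional regret $O(K\log T)$, uniformly in the gaps. For fixed $K$, the minimax regret under sub-Weibull noise of variance at most one exceeds the Gaussian minimax regret by at most a power of $\log T$. No symmetry is assumed.
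\end{abstract}

\section{Introduction}

Online decision making is best understood for Gaussian rewards with known variance. Posteriors are then explicit, quantiles are exact, and sequential tests can be calibrated without slack. Real rewards are skewed or discrete, and their variance is unknown. The usual remedy is to rebuild each algorithm around a concentration inequality, which gives up much of this precision.

Hao, Abbasi-Yadkori, Wen and Cheng \cite{hao}, building on \cite{arlot}, proposed another remedy for the Upper Confidence Bound (UCB) algorithm. For symmetric rewards, they take a multiplier bootstrap quantile of order $n^{-1/2}$ and add a correction of order $n^{-1}$, up to logarithms. Tail information enters only through the correction, which they leave to be sharpened. Their experiments also show Gaussian Thompson sampling deteriorating when its model is wrong. This suggests a general question. Can a second-order correction repair \emph{every} Gaussian method, and how large must it be?

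In this paper, we answer both parts. We place a converter between each arm and the policy. It turns rewards into Gaussian observations with the same mean, so the policy needs no new analysis. The cost of $t$ units of Gaussian information is
\[
\sigma^2t+\Theta\big(\sqrt{t\log(1/\delta)}\big)
\]
rewards, where the second term is a worst case over bounded laws (Theorems \ref{thm:convert} and \ref{thm:lower}). Two simpler approaches provably miss this rate. An exact conversion cannot adapt to a small variance, and a fixed sample budget wastes order $t^{2/3}$ rewards. Our converter usually reads only a little ahead of its output and occasionally reads far ahead. A jackknife comparison tells it when to do which.

We then transfer regret bounds, for every policy and every instance (Theorem \ref{thm:transfer}). We also show that the minimax regret over sub-Weibull rewards, which has order $\sqrt T$, agrees with its Gaussian counterpart up to an additive polylogarithmic term (Theorem \ref{thm:minimax}).

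Several lines of work are related. Replacing a reward $y\in[0,1]$ by a Bernoulli$(y)$ coin \cite{agrawal} is an exact reduction, but it raises the variance to the largest possible value. Diffusion limits \cite{kuang,fan,adusumilli} use the true variance. They concern gaps of order $T^{-1/2}$ and determine regret up to $o(\sqrt T)$. Other work gives finite-sample guarantees for specific constructions, including empirical Bernstein and empirical likelihood indices \cite{ucbv,cappe}, resampling indices \cite{mars,tamas}, and confidence intervals of asymptotically Gaussian width \cite{austern,martinez,ramdas}. Our notion of accuracy is an online form of Le Cam's deficiency \cite{lecam}. Lou, Bresler and Pananjady \cite{lou} reduce certain known location families to Gaussians of larger variance, and we share with them the idea of sampling from the positive part of a signed kernel. Lower envelopes that increase with the sample size come from Bernoulli factories \cite{nacu,latus}. The heat-kernel cancellation in Lemma \ref{lem:jack} is classical in martingale normal approximation \cite{bolthausen} and also appears in \cite{ramdas}.

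Section \ref{sec:method} constructs the converter and Section \ref{sec:regret} applies it to bandits. Proofs are in the supplement.

\paragraph{Notations.} We write $\phi_V$ for the $\cN(0,V)$ density, $x^\pm=\max(\pm x,0)$, and $\bar y_n$ for the mean of $y_{1:n}=(y_1,\dots,y_n)$. The symbol $\E_y$ averages over i.i.d.\ rewards only. The symbols $\PP^\circ$ and $\E^\circ$ refer to the ideal model, in which observations are exactly Gaussian. Positive constants $c,C$ may change between occurrences and are absolute unless stated otherwise.

\section{Bootstrapped Gaussian Conversion}\label{sec:method}

\paragraph{Problem setup.} Let $y_1,y_2,\dots$ be i.i.d.\ from a law $P$ with mean $\mu$ and variance $\sigma^2$, all unknown. We consider laws on $[0,1]$ and, as in \cite{hao}, sub-Weibull laws. For $\beta>0$ and $\kappa\ge1$, let $\cW(\beta,\kappa)$ be the class of laws with $\E\exp(|y-\mu|^\beta/\kappa^\beta)\le2$. Fix a target variance $\nu\in(0,1]$ and a number $M$ of outputs.

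\begin{definition}
A \emph{converter} is a randomized procedure that reads the $y_i$ one at a time and irrevocably emits $z_1,\dots,z_M$ in order. Let $N_m$ be the number of rewards read when $z_m$ is emitted, with $N_0=0$. The converter is \emph{$\delta$-accurate for $P$} if the law of $z_{1:M}$ is within total variation $\delta$ of $\cN(\mu,\nu)^{\otimes M}$.
\end{definition}

The first $m$ ideal outputs carry Fisher information $t=m/\nu$. Gaussian rewards of known variance $\sigma^2$ would supply this with $\sigma^2t$ samples. We study the excess over that benchmark.

\subsection{The Optimal Second-order Correction}

A bandit policy chooses its sample sizes adaptively, so the cost has to be controlled at stopping times.

\begin{theorem}[Online Conversion]\label{thm:convert}
For every $\delta\in(0,1)$ there is a converter with the following properties for all laws $P$ on $[0,1]$. It is $\delta$-accurate, and every stopping time $S\in\{0,\dots,M\}$ of its output satisfies
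\begin{equation}\label{eq:main}
\E\Big(N_S-\frac{\sigma^2S}{\nu}\Big)^+\le\sqrt{\frac{\Gamma\,\E^\circ S}{\nu}}+3,
\qquad \Gamma=C\log\frac{2M}{\nu\delta}.
\end{equation}
The same statement holds for $\cW(\beta,\kappa)$ with $\Gamma=C_\beta\kappa^2\big(\log\frac{2\kappa M}{\nu\delta}\big)^{1+2/\beta}$.
\end{theorem}

The proof is in Section \ref{app:convert}. To compare with \cite{hao}, solve $n=\sigma^2t+\sqrt{\Gamma t}$ for the standard error of the output mean:
\[
t^{-1/2}\le\underbrace{\sigma/\sqrt n}_{\text{main term}}+\underbrace{\sqrt\Gamma/n}_{\text{second-order correction}}.
\]
This has the shape of a bootstrapped threshold, but it now applies to the whole observation process. The next theorem shows that the rate is optimal, and that both a positive tolerance and a random sample size are needed.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $1\le m\le M$ and let $t=m/\nu$.
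\begin{enumerate}
\item[(a)] Suppose $\delta\le t^{-4}$ and $t\ge4\log(1/\delta)\ge4$. If a converter is $\delta$-accurate for all laws on $[0,1]$, then
\begin{align*}
\E N_m&\ge\sigma^2t-\tfrac12\sqrt{t\log(1/\delta)}-C&&\text{for every such law},\\
\E N_m&\ge\sigma^2t+\tfrac1{16}\sqrt{t\log(1/\delta)}-C&&\text{for every Bernoulli law with }\mu\le1/4.
\end{align*}
\item[(b)] If a converter is $0$-accurate for all laws on $[0,1]$, then $\E N_m\ge t/23$ for every such law, even when $\sigma=0$.
\item[(c)] Suppose $t\ge C$ and a converter is $t^{-20}$-accurate for the Bernoulli laws with $\mu\in[1/8,1/4]$, whose largest variance is $3/16$. If $N_m\le n$ surely, then $n\ge\frac3{16}t+ct^{2/3}$.
\end{enumerate}
\end{theorem}

The proof is in Section \ref{app:lower}. With $S=m=M$, the bound \eqref{eq:main} matches part (a) up to the constant in the second term.

\subsection{A Kernel Based on the Multiplier Bootstrap}

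We describe the converter for laws on $[0,1]$. With Rademacher or Gaussian weights $w_i$, the multiplier bootstrap statistic $n^{-1}\sum_iw_i(y_i-\bar y_n)$ has conditional variance $(1-1/n)v_n$, where
\[
v_n=\frac1{n(n-1)}\sum_{i=1}^n(y_i-\bar y_n)^2 .
\]
The output mean $\bar z_m$ should have standard deviation $p_m=\sqrt{\nu/m}$. The bootstrap principle therefore suggests drawing it from $\cN(\bar y_n,p_m^2-v_n)$. This ignores skewness and the error in $v_n$. We correct it by making the kernel slightly narrower and removing a little of its mass.

Choose a large absolute constant $A$, and then a sufficiently large absolute constant $\Lambda_0$. Set
\[
\Lambda=\max\{\Lambda_0,M/\nu,1/\delta\},\qquad L=20\log\Lambda,\qquad \bar n=\lceil\Lambda^8\rceil,\qquad \eta_n=A\sqrt L/n .
\]
For $m\ge1$ and $n\ge2$, abbreviate $p=p_m$, $\eta=\eta_n$, $v=v_n$, and put $d=((p-\eta)^+)^2-v$. Call $(m,n)$ \emph{active} if $d\ge\eta^2$. In that case define
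\begin{equation}\label{eq:kernel}
s=\eta+\sqrt d,\qquad
\omega=12\eta\Big(\frac1s-\frac1p\Big)+L\Big(16-\frac{s^2}{\eta^2}\Big)^+,\qquad
g_{m,n}(x)=e^{-\omega}\phi_{s^2}(x-\bar y_n).
\end{equation}
Then $2\eta\le s\le p$, $\omega\ge0$, and
\begin{equation}\label{eq:s}
s^2-2\eta s=p^2-2\eta p-v,\qquad p-s=\frac{v}{p+s-2\eta}.
\end{equation}
In all other cases with $m\ge1$, set $g_{m,n}=0$. Set $g_{0,n}=1$ for $n\ge0$. We regard $g_{m,n}$ as a function of $z_{1:m}$ through $x=\bar z_m$. It is the intended density for the event that $z_{1:m}$ has been emitted using at most $n$ rewards.

\subsection{Main Algorithm}

Two operators connect these kernels. The \emph{jackknife average} $\sJ$ maps a symmetric function of $n-1$ rewards to its average over the $n$ leave-one-out subsamples of $y_{1:n}$. The operator $\sH$ integrates out the next output:
\[
\sH f(z_{1:m})=\int f(z_{1:m},z)\,Q_m(dz),
\]
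where $Q_0$ is Lebesgue measure and $Q_m=\cN(\bar z_m,\nu(1+1/m))$ for $m\ge1$. On functions of the output mean and for $m\ge1$, $\sH$ is convolution with $\cN(0,p_m^2-p_{m+1}^2)$. Reading terms with $n=-1$ as zero, define
\begin{equation}\label{eq:flows}
a_{m,n}=g_{m,n}-\sJ g_{m,n-1},\qquad b_{m,n}=g_{m,n}-\sH g_{m+1,n}.
\end{equation}
Here $a_{m,n}$ is the mass that enters state $(m,n)$ by an emission, and $b_{m,n}$ is the mass that leaves it by reading a reward. The correction \eqref{eq:kernel} makes $b_{m,n}$ nonnegative and $a_{m,n}^-$ negligible (Lemmas \ref{lem:heat} and \ref{lem:jack}). Algorithm \ref{alg} follows these flows.

\begin{algorithm}[H]
Start at $(m,n)=(0,0)$\;
\While{$m<M$}{
Compute $W_{m,n}=b_{m,n}+\sH a^+_{m+1,n}+a^-_{m,n}$ at the current $(z_{1:m},y_{1:n})$, and make one of three moves\;
\textbf{Read}, with probability $b_{m,n}/W_{m,n}$: if $n=\bar n$, abort; otherwise observe $y_{n+1}$ and increase $n$\;
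\textbf{Emit}, with probability $\sH a^+_{m+1,n}/W_{m,n}$: draw $z_{m+1}$ from the law proportional to $a^+_{m+1,n}\,Q_m$ and increase $m$\;
\textbf{Abort}, with the remaining probability, or if $W_{m,n}=0$\;
}
On aborting, leave the loop and emit zeros for the remaining outputs\;
\caption{Bootstrapped Gaussian Converter}\label{alg}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}

Consider $K$ arms with i.i.d.\ rewards, means $\mu_k$, variances $\sigma_k^2$ and gaps $\Delta_k=\max_j\mu_j-\mu_k$. The regret $R(T)$ is the expected sum of the gaps of the first $T$ pulls. Assume $2\le K\le T$ and $1/T\le\nu\le1$. Give each arm its own converter with $M=T$ and $\delta=T^{-4}$. We may then take
\[
\Gamma=C\log T\ \text{ for rewards in }[0,1],\qquad \Gamma=C(\log T)^{1+2/\beta}\ \text{ for }\cW(\beta,\kappa).
\]
In the second case, constants in this section may depend on $\beta$ and $\kappa$.

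\subsection{Regret Bound for an Arbitrary Policy}

Let $\pi$ be any randomized procedure that adaptively requests at most $T$ samples. When $\pi$ requests arm $k$, we pull that arm until its converter emits, and pass the output to $\pi$. Let $m_k$ be the expected number of requests for arm $k$ when the arms really are $\cN(\mu_k,\nu)$.

If $\pi$ is a bandit policy, making exactly $T$ requests, we also ensure that each arm has been pulled at least as often as it has been requested. Unread rewards wait in a queue. The run then lasts at least $T$ pulls, and we call its first $T$ pulls \emph{bootstrapped $\pi$}.

\begin{theorem}[Transfer]\label{thm:transfer}
The transcript of the complete run of $\pi$ is within total variation $T^{-3}$ of its transcript on Gaussian arms. The converter of arm $k$ reads at most $\sigma_k^2m_k/\nu+\sqrt{\Gamma m_k/\nu}+C$ rewards in expectation. If $\pi$ is a bandit policy, then bootstrapped $\pi$ satisfies
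\begin{equation}\label{eq:regret}
R(T)\le\sum_{k=1}^K\Delta_k\Big(\max\Big\{1,\frac{\sigma_k^2}\nu\Big\}m_k+\sqrt{\frac{\Gamma m_k}{\nu}}+C\Big).
\end{equation}
\end{theorem}

The proof is in Section \ref{app:transfer}. Suppose that all $\sigma_k^2\le\nu$, and let $R^\circ(T)=\sum_k\Delta_km_k$ be the Gaussian regret of $\pi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
R(T)\le R^\circ(T)+\Big(\frac{\Gamma R^\circ(T)}\nu\sum_k\Delta_k\Big)^{1/2}+C\sum_k\Delta_k .
\end{equation}
Suppose further that rewards lie in $[0,1]$, that $\nu\ge1/\log T$, and that $\pi$ has the usual guarantee $m_k=O(1+\nu\Delta_k^{-2}\log T)$ for suboptimal arms. Then the gaps cancel in the second term of \eqref{eq:regret}, and
\begin{equation}\label{eq:add}
R(T)\le R^\circ(T)+O(K\log T).
\end{equation}

\begin{remark}
The additive term in \eqref{eq:add} has the right order. Let $K-1$ arms be Bernoulli$(\mu)$, let the best arm pay the constant $\mu+\Delta$, where $0<\mu,\Delta\le1/4$, and let $\nu=\mu(1-\mu)$. By \cite{burnetas} and \eqref{eq:kl} below, any policy with subpolynomial regret on all $[0,1]$-valued bandits has $\liminf R(T)/\log T\ge(K-1)(2\nu/\Delta+1/4)$. The Gaussian optimum is $(K-1)2\nu/\Delta$.
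\end{remark}

\begin{remark}
Theorem \ref{thm:transfer} holds for each mean vector and assumes no regularity of $\pi$. It therefore covers Bayes-optimal policies for any prior and structured problems with finitely many actions. It also covers best-arm identification and tests run after adaptive sampling, whose error probabilities change by at most $T^{-3}$.
\end{remark}

\subsection{Minimax Regret}

Let $r_K(T)$ be the minimax regret over $K$ unit-variance Gaussian arms with gaps at most one. Let $r_K^{\cW}(T)$ be the minimax regret over $K$ arms in $\cW(\beta,\kappa)$ with variances and gaps at most one.

\begin{theorem}[Second-order Universality]\label{thm:minimax}
There is a constant $C$, depending only on $(K,\beta,\kappa)$, such that for all $T\ge2$,
\[
r_K^{\cW}(T)\le r_K(T)+C(\log T)^{1+2/\beta}.
\]
If $\cN(0,1)\in\cW(\beta,\kappa)$, then also $r_K^{\cW}(T)\ge r_K(T)$.
\end{theorem}

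For sub-Gaussian noise the two values thus differ by $O(\log^2T)$. Inequality \eqref{eq:cs} alone gives an error of about $T^{1/4}$, since a minimax policy may pull a poor arm $\sqrt T$ times. The proof in Section \ref{app:minimax} offsets this with a screening phase of random length.

\section{Conclusion}

A second-order correction to the bootstrap suffices to transfer every Gaussian bandit method to bounded or sub-Weibull rewards. For bounded rewards we determined the order of its cost. Our results require finitely many arms, i.i.d.\ rewards and a known range or tail bound. The constants are large, and we report no experiments. The optimal power of $\log T$ in Theorem \ref{thm:minimax} remains open, as does a second-order theory for contextual problems in which actions cannot be repeated.

\clearpage
\appendix
\begin{center}\Large Supplement\end{center}

Section \ref{app:lower} proves the lower bounds and Section \ref{app:main} proves the other theorems. The main lemmas are proved in Section \ref{app:lemmas}. Section \ref{app:support} states the published results that we use.

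\section{Lower Bounds}\label{app:lower}

We prove Theorem \ref{thm:lower}. For input laws $P$ and $P'$, let $\mathcal I$ be the Kullback--Leibler divergence between the resulting laws of $z_{1:m}$. Wald's identity and data processing give
\begin{equation}\label{eq:wald}
\mathcal I\le\E_PN_m\cdot\KL(P\|P').
\end{equation}

\paragraph{Part (a).} Put $\lambda=\log(1/\delta)$ and $h=\frac12\sqrt{\lambda/t}\le\frac14$, and let $P'$ have mean $\mu+h$. Under the mean $\mu$, the log-likelihood ratio of the two ideal Gaussian laws has distribution $\cN(\lambda/8,\lambda/4)$. Let $f$ be this log-likelihood ratio clipped to $[-\lambda/2,\lambda/2]$. A Gaussian tail bound and $\delta$-accuracy give
\[
\E_Pf\ge\lambda/8-\sqrt\lambda\,e^{-9\lambda/32}-\lambda\delta,\qquad
\E_{P'}e^f\le1+e^{-\lambda/2}+\delta e^{\lambda/2}=1+2\sqrt\delta .
\]
Hence $\mathcal I\ge\E_Pf-\log\E_{P'}e^f\ge(1-C\delta^{1/4})\lambda/8$. Since $\lambda/8=th^2/2$ and $\delta^{1/4}\le1/t$, inequality \eqref{eq:wald} yields
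\begin{equation}\label{eq:lb}
\E_PN_m\ge(t-C)\frac{h^2}{2\KL(P\|P')}.
\end{equation}

The first claim is trivial if $\sigma^2\le h$. Otherwise take $dP'/dP=1+h(y-\mu)/\sigma^2$. Since $x-\log(1+x)\le x^2/(2(1-|x|))$ for $|x|<1$, we have $\KL(P\|P')\le h^2/(2(\sigma^2-h))$. Now apply \eqref{eq:lb}.

For the second claim, let $P$ and $P'$ be Bernoulli. As $\mu,h\le1/4$, Jensen's inequality gives
\begin{equation}\label{eq:kl}
\KL(P\|P')=\int_0^h\frac{x\,dx}{(\mu+x)(1-\mu-x)}\le\int_0^h\frac{x\,dx}{\sigma^2+x/4}\le\frac{h^2}{2(\sigma^2+h/8)}.
\end{equation}
Apply \eqref{eq:lb} again.

\paragraph{Part (b).} Let $P'$ be the equal mixture of $P$ and a point mass at the endpoint of $[0,1]$ farthest from $\mu$. The means differ by at least $1/4$, so $\mathcal I\ge t/32$. Also $\KL(P\|P')\le\log2$. The claim follows from \eqref{eq:wald}.

\paragraph{Part (c).} We may assume $1\le n\le t$. Let $X$ be $\bar z_m$ clipped to $[-1,1]$, and let $\gamma_j(\mu)$ be the $j$th moment of $\cN(\mu,1/t)$. For $j\le4$, the function $\E_\mu X^j-\gamma_j(\mu)$ is a polynomial of degree at most $t$, and it is $O(t^{-20})$ on $[1/8,1/4]$. By Lemma \ref{lem:markov}, its first four derivatives are $O(t^{-12})$ there.

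Let $\mathcal K$ be the cumulant generating function of $\bar y_n$ at $\mu=1/4$. Exponential tilting gives
\[
\E_{1/4}\big[e^{\theta\bar y_n}X^j\big]=e^{\mathcal K(\theta)}\,\E_{\mathcal K'(\theta)}X^j .
\]
Differentiate at $\theta=0$. Up to $O(t^{-12})$, the mixed moments of $(\bar y_n,X)$ of total order at most four are the corresponding derivatives at zero of $\exp\{\mathcal K(\theta)+\alpha\mathcal K'(\theta)+\alpha^2/(2t)\}$. Set $\theta=-\alpha$, $Z=X-\bar y_n$ and $\Xi=1/t-3/(16n)$. At $\mu=1/4$ we obtain
\[
\E Z^2=\Xi+O(t^{-12}),\qquad \E Z^3=\frac3{16n^2}+O(t^{-12}),\qquad \E Z^4=3\Xi^2+O(n^{-3}).
\]
The first relation gives $\Xi\ge-Ct^{-12}$, and hence $n\ge t/6$. The inequality $(\E Z^3)^2\le\E Z^2\,\E Z^4$ now gives
\[
ct^{-4}\le(|\Xi|+t^{-12})(\Xi^2+t^{-3}).
\]
Thus $\Xi\ge ct^{-4/3}$, and $n-\frac3{16}t=nt\,\Xi\ge ct^{2/3}$. \hfill$\blacksquare$

\section{Proofs of Main Theorems}\label{app:main}

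\subsection{Proof of Theorem \ref{thm:convert}}\label{app:convert}

The first four steps treat laws on $[0,1]$. They use two deterministic lemmas, valid for all data in $[0,1]^n$ and proved in Section \ref{app:lemmas}.

\begin{lemma}\label{lem:heat}
For $0\le m<M$ and $n\ge0$, we have $b_{m,n}\ge0$.
\end{lemma}

\begin{lemma}\label{lem:jack}
For $m\ge1$ and $n\ge0$, we have $\int a^-_{m,n}(x)\,dx\le e^{-L}$. Suppose also that $(m,n)$ is active with $s\ge5\eta$, and put $u=(x-\bar y_n)/s$. Then for $|u|\le2\sqrt L$,
\[
a_{m,n}(x)\le C\varepsilon(1+u^2)g_{m,n}(x),\qquad \varepsilon=\frac{v\eta}{(n-1)s^3}.
\]
\end{lemma}

\paragraph{Step One: the flows dominate the algorithm.}
Let $\lambda_m(dz_{1:m})=Q_0(dz_1)\cdots Q_{m-1}(dz_m)$, with $\lambda_0$ a unit mass. For $m\ge1$ this is the marginal of a Gaussian sample under a flat prior on its mean. Bayes' formula gives
\begin{equation}\label{eq:factor}
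\cN(\mu,\nu)^{\otimes m}=\phi_{p_m^2}(\bar z_m-\mu)\,\lambda_m .
\end{equation}
The image of $\lambda_m$ under $\bar z_m$ is Lebesgue measure. Write $\langle F\rangle=\E_y\int F\,d\lambda_m$ for a function $F$ of $(z_{1:m},y_{1:n})$. Then $\langle\sH F\rangle=\langle F\rangle$.

Since $\sH$ and $\sJ$ commute, \eqref{eq:flows} gives the conservation law $a_{m,n}+\sJ b_{m,n-1}=b_{m,n}+\sH a_{m+1,n}$. Therefore
\begin{equation}\label{eq:conserve}
a^+_{m,n}+\sJ b_{m,n-1}\le W_{m,n}.
\end{equation}
We claim that for every $F\ge0$ that is symmetric in $y_{1:n}$,
\begin{align}
\E[F;\ (m,n)\text{ is entered by an Emit move}]&\le\langle Fa^+_{m,n}\rangle&&(m\ge1),\label{eq:dom1}\\
\E[F;\ (m,n)\text{ is visited}]&\le\langle FW_{m,n}\rangle&&(m<M).\label{eq:dom2}
\end{align}
We use induction on $m+n$, starting from $W_{0,0}=1$. Ratios are set to zero where $W=0$. Applying \eqref{eq:dom2} at $(m-1,n)$ to $\sH(Fa^+_{m,n})/W_{m-1,n}$ gives \eqref{eq:dom1}.

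For entry by a Read move, let $\bar F$ be $F$ with $y_n$ integrated out under $P$. The new reward is independent of the past. So \eqref{eq:dom2} at $(m,n-1)$ bounds this contribution by
\[
\langle\bar Fb_{m,n-1}\rangle=\langle F(y_{1:n})\,b_{m,n-1}(y_{1:n-1})\rangle=\langle F\,\sJ b_{m,n-1}\rangle .
\]
The last equality uses exchangeability of the rewards and symmetry of $F$. Adding the two contributions and using \eqref{eq:conserve} proves \eqref{eq:dom2}.

\paragraph{Step Two: accuracy.}
At $n=\bar n$ we have $p^2\ge1/\Lambda$ and $v\le1/(4(\bar n-1))$. Thus $v/p^2$ and $\eta/p$ are at most $\Lambda^{-7}$, and the state is active. By \eqref{eq:s}, $1-s/p\le\Lambda^{-7}$, so $\omega\le24\Lambda^{-14}$. Since $\E|\bar y_{\bar n}-\mu|/p\le\Lambda^{-7/2}$,
\[
\E_y\int\big|g_{m,\bar n}(x)-\phi_{p_m^2}(x-\mu)\big|\,dx\le C\Lambda^{-7/2}.
\]
Telescoping gives $\E_yg_{m,n}=\sum_{j\le n}\E_ya_{m,j}$. By Lemma \ref{lem:jack}, for $m\ge1$ and $n\le\bar n$,
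\begin{equation}\label{eq:env}
\E_yg_{m,n}(x)\le\sum_{j\le\bar n}\E_ya^+_{m,j}(x)\le\phi_{p_m^2}(x-\mu)+e_m(x),
\end{equation}
where $e_m\ge0$ and $\int e_m\le C\Lambda^{-7/2}$. By \eqref{eq:dom2},
\[
\PP(\text{abort})\le\sum_{m<M,\,n\le\bar n}\langle a^-_{m,n}\rangle+\sum_{m<M}\langle b_{m,\bar n}\rangle
\le M(\bar n+1)e^{-L}+1-\langle g_{M,\bar n}\rangle\le C\Lambda^{-11}.
\]
For any Borel set $B$, combining \eqref{eq:factor}, \eqref{eq:dom1} and \eqref{eq:env} gives $\PP(z_{1:M}\in B)\le\PP^\circ(B)+C\Lambda^{-7/2}$. The total variation error is therefore at most $\Lambda^{-3}\le\delta$.

\paragraph{Step Three: the probability of a large delay.}
Fix $m\ge1$ and write
\[
t=m/\nu,\qquad h=h_m=A\sqrt{Lt},\qquad n_0=\sigma^2t,\qquad \ell=n-n_0 .
\]
Note that $\eta/p=h/n$. Consider $n\le\bar n$ with $\ell\ge10h$. By Lemma \ref{lem:mp}, the event $\mathcal V=\{|\sqrt v-\sigma/\sqrt n|\le\eta\}$ has probability at least $1-2e^{-L}$. On this event,
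\[
\Big|\frac d{p^2}-\frac\ell n\Big|\le\Big|\Big(1-\frac hn\Big)^2-1\Big|+\Big|\frac v{p^2}-\frac{n_0}n\Big|\le\frac{5h}n\le\frac\ell{2n}.
\]
Hence $d/\eta^2\ge\ell n/(2h^2)\ge50$, and the state is active with $s\ge5\eta$. Moreover $s\in[\bar s/2,2\bar s]$ for the deterministic number $\bar s=p\sqrt{\ell/n}\le p$. Since $v\le2p^2(n_0+h)/n$ on $\mathcal V$,
\[
\varepsilon\le C\bar\varepsilon_{m,n},\qquad \bar\varepsilon_{m,n}:=\frac{h(n_0+h)}{(n\ell)^{3/2}} .
\]
To handle the factor $1+u^2$ in Lemma \ref{lem:jack}, observe that on $\mathcal V$
\[
g_{m,n}(x+\bar s)+g_{m,n}(x-\bar s)=2e^{-\bar s^2/(2s^2)}\cosh(u\bar s/s)\,g_{m,n}(x)\ge c(1+u^2)g_{m,n}(x).
\]
The shift is deterministic, so \eqref{eq:env} applies to the left side. With $U_m=(x-\mu)/p$, we also have
\[
\phi_{p^2}(x+\bar s-\mu)+\phi_{p^2}(x-\bar s-\mu)\le2e^{|U_m|}\phi_{p^2}(x-\mu).
\]
Outside $\mathcal V$, or when $|u|>2\sqrt L$, we use $a^+_{m,n}\le g_{m,n}$. These parts have total mass at most $3e^{-L}$. As $\{S=m\}$ is determined by $z_{1:m}$, \eqref{eq:dom1} and \eqref{eq:factor} give
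\begin{equation}\label{eq:delay}
\PP(S=m,\,N_m=n,\text{ no abort})\le C\bar\varepsilon_{m,n}\big(\E^\circ[e^{|U_m|};S=m]+\Lambda^{-7/2}\big)+3e^{-L}.
\end{equation}

\paragraph{Step Four: summation.}
Since $n\ge(n_0+h+\ell)/2$,
\[
\sum_{n:\,\ell\ge10h}\ell\,\bar\varepsilon_{m,n}\le Ch(n_0+h)\int_0^\infty\frac{d\ell}{\ell^{1/2}(n_0+h+\ell)^{3/2}}\le Ch .
\]
Delays below $10h_S$ contribute at most $10\E h_S\le10\E^\circ h_S+10h_M\Lambda^{-3}$. Aborted runs contribute at most $C\bar n\Lambda^{-11}$. The error terms in \eqref{eq:delay} contribute at most $CMh_M\Lambda^{-7/2}+3M\bar n^2e^{-L}$. For large $\Lambda_0$ all these errors sum to at most one. With $U_0=0$,
\[
\E(N_S-\sigma^2S/\nu)^+\le C\sqrt{L/\nu}\;\E^\circ\big[\sqrt S\,e^{|U_S|}\big]+1 .
\]
Under $\PP^\circ$, $\sqrt m\,U_m$ is a standard Gaussian random walk. By Doob's inequality, $\max_{2^j\le m<2^{j+1}}e^{|U_m|}$ has fourth moment bounded uniformly in $j$. H\"older's and Markov's inequalities give
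\[
\E^\circ\big[\sqrt S\,e^{|U_S|}\big]\le C\sum_{j\ge0}2^{j/2}\min\{1,2^{-j}\E^\circ S\}^{3/4}\le C\sqrt{\E^\circ S}.
\]
This proves \eqref{eq:main} on $[0,1]$, with additive constant one.

\paragraph{Step Five: sub-Weibull rewards.}
Let $\Lambda'=2\kappa M/(\nu\delta)$ and $r=\kappa(c_\beta\log\Lambda')^{1/\beta}$, where $c_\beta$ is large. Then $\PP(|y-\mu|>r)\le\epsilon:=2(\Lambda')^{-c_\beta}$. At the first request, read one extra reward $y_0$. Clip later rewards to $[y_0-2r,y_0+2r]$ and map this interval affinely onto $[0,1]$. Run the converter above with target variance $\nu/(16r^2)$ and tolerance $\delta/2$, and map its outputs back.

Given $y_0$, the clipped rewards are i.i.d.\ with some mean $\tilde\mu$ and variance at most $\sigma^2$. The bounded case applies, with $\Gamma$ of the stated order and with the ideal law centered at $\tilde\mu$. If $|y_0-\mu|\le r$, then $|\tilde\mu-\mu|\le\sigma\sqrt\epsilon\le C_\beta\kappa\sqrt\epsilon$. Averaged over $y_0$, the total variation between the ideal laws with means $\tilde\mu$ and $\mu$ is thus at most
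\[
\epsilon'=\epsilon+C_\beta\kappa\sqrt{\epsilon M/\nu}.
\]
For large $c_\beta$ we have $\epsilon'\le\delta/2$ and $\Gamma M\epsilon'/\nu\le1$. Accuracy follows. By Jensen's inequality, changing the ideal law adds at most one to the cost bound. Reading $y_0$ adds one more. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}

Generate the reward streams in advance and run each converter to completion with independent randomness. The $K$ output streams are independent. Their joint law is within $K\delta\le T^{-3}$ of the ideal law, and so is the transcript of $\pi$.

Let $S_k$ be the number of requests for arm $k$, and let $N^{(k)}$ be the number of rewards read to serve them. Given the other output streams and the random seed of $\pi$, the variable $S_k$ is a stopping time of stream $k$. Apply Theorem \ref{thm:convert} conditionally, and then Jensen's inequality. Replacing any of the streams by ideal ones changes $\E S_k$ by at most $TK\delta\le T^{-2}$. Hence
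\[
\E\big(N^{(k)}-\sigma_k^2S_k/\nu\big)^+\le\sqrt{\Gamma m_k/\nu}+C,\qquad \E S_k\le m_k+T^{-2}.
\]
Since $\sigma_k^2/\nu\le CT$, the bound on $\E N^{(k)}$ follows. Bootstrapped $\pi$ pulls arm $k$ at most
\[
\max\{N^{(k)},S_k\}\le\max\{1,\sigma_k^2/\nu\}S_k+\big(N^{(k)}-\sigma_k^2S_k/\nu\big)^+
\]
times. Multiplying by $\Delta_k$ and summing gives \eqref{eq:regret}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

The lower bound follows from inclusion of the classes. For the upper bound, constants may depend on $(K,\beta,\kappa)$, and we may assume that $T$ is large. Write $r_K=r_K(T)$, with $r_1=0$. The following lemma, proved in Section \ref{app:slack}, says that removing an arm saves a fixed multiple of $\sqrt T$.

\begin{lemma}\label{lem:slack}
For each $K\ge2$ there is $\gamma>0$ such that $r_{K-1}\le r_K-\gamma\sqrt T$ for all large $T$.
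\end{lemma}

\paragraph{Step One: two policies.}
Let $\Delta\in(0,1]$ be the largest gap. For $j\in\{K-1,K\}$, let $\pi_j$ be the bootstrapped version, with $\nu=1$, of a $j$-armed Gaussian policy whose worst-case regret is at most $r_j+1$. By \eqref{eq:cs} and Lemma \ref{lem:moss}, $\pi_j$ has regret at most $r_j+C+C(\Gamma\Delta\sqrt T)^{1/2}$. Consequently,
\begin{equation}\label{eq:two}
R_{\pi_K}\le r_K+C\Gamma+\Delta\sqrt T,\qquad R_{\pi_{K-1}}\le r_K-\gamma\sqrt T/2 .
\end{equation}
The second bound holds on any $K-1$ arms that include an optimal one.

\paragraph{Step Two: screening for a random time.}
Truncate the noise at $C(\log T)^{1/\beta}$ and apply Hoeffding's inequality. This gives $B=C\sqrt\Gamma\ge1$ such that the event
\[
\mathcal E=\big\{|\bar y_{k,n}-\mu_k|\le B/\sqrt n\ \text{ for all }k\le K,\ n\le T^2\big\}
\]
has probability at least $1-T^{-3}$. Independently draw $J\in\{0,\dots,T^2\}$ with
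\[
\PP(J\ge n)=\min\{1,12B/(\gamma\sqrt n)\},\qquad 1\le n\le T^2 .
\]
Pull all arms in turn for at most $J$ cycles. If two empirical means differ by more than $2B/\sqrt n$ after cycle $n$, discard the lower arm and start $\pi_{K-1}$. If this never happens, start $\pi_K$ after cycle $J$. The second phase uses fresh reward streams. We stop after $T$ pulls in total, which can only reduce the regret.

\paragraph{Step Three: the regret.}
The complement of $\mathcal E$ contributes at most one. On $\mathcal E$, any discarded arm is suboptimal. Also, an arm is discarded no later than cycle $n^*=\lceil25B^2/\Delta^2\rceil\le36B^2/\Delta^2$, if $J\ge n^*$. So screening costs at most
\[
K\Delta\sum_{n\le n^*}\frac{12B}{\gamma\sqrt n}\le\frac{144KB^2}\gamma\le C\Gamma .
\]
Let $\vartheta$ be the probability that $\mathcal E$ holds and an arm is discarded. By \eqref{eq:two}, the second phase costs at most
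\[
r_K+C\Gamma+\sqrt T\big((1-\vartheta)\Delta-\vartheta\gamma/2\big).
\]
If $\Delta\le T^{-1/2}$, the last term is at most one. Otherwise $n^*\le T^2$, so $\vartheta\ge\min\{1,2\Delta/\gamma\}-T^{-3}$, and the last term is at most $C$. The total regret is at most $r_K+C\Gamma$. \hfill$\blacksquare$

\section{Proofs of Main Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:heat}}

The claim is immediate if $g_{m+1,n}=0$. If $m=0$, it follows from $\omega\ge0$. Otherwise let $\tau$ increase from $p_{m+1}^2$ to $p_m^2$, and define $s$ and $\omega$ by \eqref{eq:kernel} with $p=\sqrt\tau$. The state remains active. By \eqref{eq:s},
\[
\frac{d(s^2)}{d\tau}=\frac{1-\eta/p}{1-\eta/s}=:1+\chi,\qquad 0\le\chi\le2\eta\Big(\frac1s-\frac1p\Big).
\]
The second term of $\omega$ is nonincreasing in $\tau$. So, almost everywhere,
\[
-\frac{d\omega}{d\tau}\ge6\eta\Big(\frac1{s^3}-\frac1{p^3}\Big)\ge\frac{6\eta}{s^2}\Big(\frac1s-\frac1p\Big)\ge\frac{3\chi}{s^2}.
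\]
Let $V=s^2+p_m^2-\tau\ge s^2$ and $G(\tau)=e^{-\omega}\phi_V(x-\bar y_n)$. Since $dV/d\tau=\chi$ and $\partial_V\log\phi_V\ge-1/(2V)$, the function $G$ is nondecreasing. Its initial value is $\sH g_{m+1,n}(x)$ and its final value is $g_{m,n}(x)$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:jack}}

Constants in $O(\cdot)$ do not depend on $A$. If $n\le A$, both $g_{m,n}$ and $g_{m,n-1}$ vanish, so assume $n>A$. Delete a uniformly random observation $y_i$. Primes denote quantities computed from the remaining sample, and $\E_*$ averages over $i$. Thus $\sJ g_{m,n-1}=\E_*g'$ and $\eta'=\eta n/(n-1)$.

Put $\xi=\bar y'-\bar y_n$, $\zeta=v'-v$ and $q=v/(n-1)\le1/(4(n-1)^2)$. Direct calculation gives
\[
\xi=\frac{\bar y'-y_i}n=\frac{\bar y_n-y_i}{n-1},\qquad v'=\frac{n(v-\xi^2)}{n-2}.
\]
It follows that
\begin{equation}\label{eq:loo}
|\xi|\le1/n,\quad \E_*\xi=0,\quad \E_*\xi^2=\E_*\zeta=q,\quad |\zeta|\le2/n^2,\quad \E_*|\zeta|\le4q .
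\end{equation}

\paragraph{Step One: states near the boundary.}
Suppose $d<4\eta^2$. Then $d'\le d+|\zeta|\le5\eta'^2$. Each primed state is inactive or has $s'\le(1+\sqrt5)\eta'$, which forces $\omega'\ge5L$. Hence $\int a^-_{m,n}\le\E_*\int g'\le e^{-L}$.

From now on $d\ge4\eta^2$, so $3\eta\le s\le p\le1$. Since $1/n\le\eta/A$,
\[
|d-d'|\le|\zeta|+2p(\eta'-\eta)=O(\eta^2/A).
\]
Every primed state is therefore active, and $|s'-s|=O(\eta/A)$.

\paragraph{Step Two: the change in kernel variance.}
Let $D=s^2-s'^2$. Subtracting the primed and unprimed forms of \eqref{eq:s} gives
\[
D=\Big(1+\frac{2\eta}{s+s'-2\eta}\Big)(\zeta+\rho),\qquad
\rho=2(\eta'-\eta)(p-s')=\frac{2\eta v'}{(n-1)(p+s'-2\eta')}.
\]
Let $f=\eta/(s-\eta)$, so that $\eta/s\le f\le3\eta/(2s)\le1/2$. Then
\[
\frac{2\eta}{s+s'-2\eta}=(1+O(1/A))f,\qquad 0\le\rho\le(1+O(1/A))qf .
\]
By \eqref{eq:loo}, $\E_*D-q$ lies between $(1-O(1/A))qf$ and $(5/2+O(1/A))qf$. For large $A$,
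\begin{equation}\label{eq:D}
|D|=O(n^{-2}),\qquad \E_*|D|=O(q),\qquad \E_*D=q+\gamma q\eta/s\ \text{ for some }\gamma\in[1/2,4].
\end{equation}
The surplus of $\E_*D$ over $\E_*\xi^2$ will absorb the skewness error.

\paragraph{Step Three: the Gaussian ratio.}
Let $|u|\le2\sqrt L$, $\bar u=1+|u|$ and $\chi=\bar u/(ns)$. Then $\chi\le3\eta/(As)\le1/A$. Put $\alpha_1=\xi/s$ and $\alpha_2=D/s^2$, so that $\bar u|\alpha_1|\le\chi$ and $\bar u^2|\alpha_2|=O(\chi^2)$. The ratio $R=\phi_{s'^2}(x-\bar y')/\phi_{s^2}(x-\bar y_n)$ satisfies
\[
\log R=-\frac12\log(1-\alpha_2)+\frac{u^2}2-\frac{(u-\alpha_1)^2}{2(1-\alpha_2)}
=u\alpha_1-\frac{\alpha_1^2}2+\frac{\alpha_2(1-u^2)}2+O(\chi|\alpha_2|).
\]
Hence $R=1+O(1/A)$ and, more precisely,
\[
R=1+u\alpha_1+\tfrac12(u^2-1)(\alpha_1^2-\alpha_2)+O\big(\chi\bar u^2(\alpha_1^2+|\alpha_2|)\big).
\]
Average using \eqref{eq:loo} and \eqref{eq:D}. With $\varepsilon=q\eta/s^3$,
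\begin{equation}\label{eq:R}
\E_*R=1+\tfrac12\gamma\varepsilon(1-u^2)+O(\varepsilon\bar u^2/A).
\end{equation}

\paragraph{Step Four: positivity.}
For fixed $p$, regard $\omega$ as a function of two separate variables $\eta$ and $s^2\le p^2$. It is nondecreasing in $\eta$ and convex in $s^2$. So $\omega'\ge\omega+\theta D$, where $\theta$ does not depend on $i$ and
\[
6\eta/s^3\le\theta\le6\eta/s^3+L/\eta^2=O(n^2/A^2).
\]
In particular $\theta|D|=O(A^{-2})$, and $Re^{-\theta D}=R-\theta D(1+O(1/A))$. By \eqref{eq:D} and \eqref{eq:R}, for large $A$,
\[
\frac{\E_*g'}{g_{m,n}}\le\E_*R-\frac{\theta q}2
\le1+2\varepsilon-\frac{\varepsilon u^2}4-3\varepsilon+O(\varepsilon\bar u^2/A)\le1 .
\]
Thus $a_{m,n}\ge0$ on $|u|\le2\sqrt L$. Elsewhere $|x-\bar y'|/s'\ge\sqrt{2L}$, and each $g'$ has mass at most $e^{-L}$ on that set. This proves the first claim.

\paragraph{Step Five: the upper bound.}
If $s\ge5\eta$, the second terms of $\omega$ and $\omega'$ both vanish. Then
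\[
\omega'-\omega=\frac{6\rho}{s'p}+\frac{12\eta D}{ss'(s+s')},\qquad \E_*|\omega'-\omega|=O(\varepsilon).
\]
For $|u|\le2\sqrt L$, \eqref{eq:R} gives
\[
\frac{\E_*g'}{g_{m,n}}\ge\E_*R-\E_*\big[R\,|\omega'-\omega|\big]\ge1-C\varepsilon(1+u^2).
\]
This is the second claim. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:slack}}\label{app:slack}

All arms here are Gaussian with unit variance. Let $r'$ be the minimax regret for $K-1$ arms with gaps at most $1/2$. We bound $r'$ by adding a simulated arm and running a $K$-armed policy $\pi$ whose worst-case regret is at most $r_K+1$. Set
\[
c_0=40\sqrt K,\qquad \lambda=320c_0,\qquad n_0=\lfloor e^{-\lambda^2}T\rfloor,\qquad w=\lambda/\sqrt{n_0}.
\]

\paragraph{Step One: the policy.}
Run the MOSS policy of Lemma \ref{lem:moss} for $n_0$ rounds, and let $\hat\mu$ be the average reward. Next run $\pi$ for $T$ steps on the real arms and one simulated arm $\cN(\hat\mu-2w,1)$. If $\pi$ requests the simulated arm $S$ times, finish with $S$ rounds of MOSS. This makes at least $T$ real pulls.

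Let $\mu^*$ be the best real mean and $\hat R$ the sum of the gaps in the first phase. The signed gap of the simulated arm is
\[
\Delta=\mu^*-\hat\mu+2w=2w+\hat R/n_0-G/\sqrt{n_0},\qquad G\sim\cN(0,1).
\]
Since $0\le\hat R\le n_0/2$ and $\E\hat R\le c_0\sqrt{n_0}$,
\[
\PP(\Delta<w)\le e^{-\lambda^2/2},\qquad \PP(w\le\Delta\le4w)\ge1-2e^{-\lambda^2/2}-c_0/\lambda\ge\tfrac12 .
\]
Except with probability exponentially small in $T$, we have $-1/2\le\Delta\le1$, so the augmented instance has gaps at most one. The exceptional event contributes at most one to the regret.

\paragraph{Step Two: the saving.}
Condition on the first phase. The last two phases cost at most
\[
r_K+1-\Delta^+\E S+c_0\sqrt{\E S}.
\]
If $\Delta<w$, this is at most $r_K+1+c_0\sqrt T$. If $\Delta\ge w$, it is at most
\[
r_K+1-\tfrac12\Delta\E S+c_0^2/(2w)\le r_K+1-\tfrac12\Delta\E S+c_0\sqrt{n_0}.
\]
When $w\le\Delta\le4w$, compare with the instance whose simulated mean is larger by $2\Delta$. It also has gaps at most one. Lemmas \ref{lem:moss} and \ref{lem:bh}, with the event $\{S>T/2\}$, give
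\[
4c_0\sqrt T\ge2(r_K+1)\ge\tfrac14T\Delta\exp(-2\Delta^2\E S).
\]
Hence $2\Delta^2\E S\ge\log\sqrt{T/n_0}\ge\lambda^2/2$, and $\Delta\E S\ge\lambda\sqrt{n_0}/16$. Now average over the first phase, add its cost, and use $e^{-\lambda^2/2}\sqrt T\le2\sqrt{n_0}$:
\begin{equation}\label{eq:slack}
r'\le r_K+2+4c_0\sqrt{n_0}-\lambda\sqrt{n_0}/64=r_K+2-c_0\sqrt{n_0}.
\end{equation}

\paragraph{Step Three: induction.}
For $K=2$ we have $r'=r_1=0$, and \eqref{eq:slack} proves the lemma. For $K\ge3$, begin the $(K-1)$-armed problem with $O(\log T)$ pulls of each arm. With probability at least $1-1/T$, all empirical means are accurate to $1/10$. If two of them differ by more than $1/5$, we can discard a suboptimal arm. Otherwise all gaps are at most $1/2$. Therefore
\[
r_{K-1}\le C_K\log T+\max\{r_{K-2},r'\}.
\]
By induction, $r_{K-1}>C_K\log T+r_{K-2}$ for large $T$. So $r_{K-1}\le C_K\log T+r'$, and \eqref{eq:slack} completes the proof. \hfill$\blacksquare$

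\section{Supporting Lemmas}\label{app:support}

\begin{lemma}[Theorem 10 in \cite{maurer}]\label{lem:mp}
Let $\hat\sigma^2$ be the unbiased sample variance of $n\ge2$ i.i.d.\ variables in $[0,1]$ with variance $\sigma^2$. For every $L>0$,
\[
\PP\big(|\hat\sigma-\sigma|>\sqrt{2L/(n-1)}\big)\le2e^{-L}.
\]
\end{lemma}

\begin{lemma}[MOSS \cite{moss}; Theorem 9.1 in \cite{book}]\label{lem:moss}
On $K$ arms with $1$-sub-Gaussian noise, MOSS with horizon $n$ has regret at most $39\sqrt{Kn}+\sum_k\Delta_k$. If all gaps are at most one, its regret is therefore at most $40\sqrt{Kn}$.
\end{lemma}

\begin{lemma}[Theorem 14.2 and Lemma 15.1 in \cite{book}]\label{lem:bh}
Suppose two unit-variance Gaussian bandits differ only in the mean of one arm, by $h$. Run the same policy on both for $T$ rounds, and let $S$ count the pulls of that arm. For every event $E$,
\[
\PP(E)+\PP'(E^c)\ge\tfrac12\exp(-h^2\E S/2).
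\]
\end{lemma}

\begin{lemma}[A. A. Markov's inequality]\label{lem:markov}
If $f$ is a real polynomial of degree at most $n$ and $I$ is a compact interval, then $\sup_I|f'|\le(2n^2/|I|)\sup_I|f|$.
\end{lemma}

\end{document}
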